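\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{\theta_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf The Optimal Risk of Streaming Instrumental Variable Regression\\ with a Two-Sample Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study instrumental variable regression from a stream in which each draw of the instrument yields one outcome and $m$ conditionally independent copies of the regressor. For linear models, Chen, Roy, Hu and Balasubramanian obtained mean-squared error $\mathcal O(\log T/T)$ when $m=2$, and $\mathcal O(T^{-1+\iota})$ when $m=1$ and the first stage is linear. We find the optimal constant in front of $1/T$ for every $m\ge2$, both in the worst case over all first stages and locally. One streaming algorithm, with no matrix inversion and no first-stage model, attains the two constants simultaneously. The local constant can be smaller than that of the averaged two-sample gradient method by an arbitrarily large factor. When the instrument is recorded, confounding pushes it below Chamberlain's one-sample bound. The local lower bound rests on a description of all moment conditions that the oracle provides. We also prove global convergence at rate $1/T$, with the same formula for the constant, for smooth identified non-linear models and every $m\ge1$.
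\end{abstract}

\section{Introduction}

Instrumental variable regression (IVaR) recovers the effect of a regressor $X$ on an outcome $Y$ when the noise is correlated with $X$. We work with the model
\begin{equation}\label{eq:model}
Y=g(\ts;X)+\eps,\qquad \E[\eps\mid Z]=0,\qquad \ts\in\R^d,
\end{equation}
and leave the dependence of $X$ on the instrument $Z$ unspecified. The model is \emph{linear} if $g(\theta;X)=X^\top\theta$. Put
\[
\dot X=\nabla_\theta g(\ts;X),\qquad f(Z)=\E[\dot X\mid Z],\qquad H=\E[f(Z)f(Z)^\top].
\]
In the linear model, $\dot X=X$ and $f$ is the first stage.

An \emph{$m$-sample oracle} draws $Z$. It then draws $(X,Y),X_2,\dots,X_m$ independently given $Z$, each $X_l$ having the conditional law of $X$. We write $X_1=X$ and $X'=(X_2,\dots,X_m)$. The learner sees $O=(S,X,X',Y)$, where the Euclidean vector $S$ is a function of $Z$. Thus $S=Z$ if the instrument is recorded, and $S$ is constant if it is not.

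\citet{CRHB} introduced the two-sample oracle into streaming IVaR. For the linear model with $H\succeq\mu I$, they showed that stochastic gradient descent along $X_2(X^\top\theta-Y)$, which they call TOSG-IVaR, has mean-squared error $\mathcal O(\log T/(\mu^2T))$. For $m=1$ they proved the rate $\mathcal O(T^{-1+\iota})$, $\iota>0$, assuming a linear first stage and bounded first-stage iterates. For non-linear $g$ and $m=2$ they proved a $T^{-1/2}$ bound on the smallest expected squared gradient. They left open a global guarantee in that case, as well as the non-linear one-sample problem.

TOSG-IVaR is a linear stochastic approximation, so known results on averaging already remove the logarithm and give the asymptotic covariance $H^{-1}\E[\eps^2X_2X_2^\top]H^{-1}$ \citep{PJ,LS,Mou}. This does not tell us what the oracle makes possible. The method ignores $Z$, uses $X_2$ only linearly, and does not exploit the exchangeability of $X$ and $X_2$. We determine how much can be gained from these three sources.

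\medskip\noindent\textbf{Contributions.} Our results concern one anytime method, Algorithm~\ref{alg}, with output $\bar\theta_T$.
\begin{itemize}
\item \textbf{The constant at each instance.} We prove a finite-sample bound under second moments (Theorem~\ref{thm:finite}). Under $p>2$ moments it leads to $T\,\E|\bar\theta_T-\ts|^2\to\tr\I^{-1}$ and a central limit theorem, for the information matrix $\I$ in \eqref{eq:info} (Theorem~\ref{thm:limit}). If $S=Z$, then
\begin{equation}\label{eq:closed}
\I=\E\Big[\frac{f(Z)f(Z)^\top}{v(Z)}\Big],\qquad
v(Z)=\E[\eps^2\mid Z]-\Big(1-\frac1m\Big)\E\big[\,\E[\eps\mid Z,X]^2\mid Z\big].
\end{equation}
Theorem~\ref{thm:local} is a matching local lower bound, and it covers unrecorded instruments as well.
\item \textbf{The constant in the worst case.} Suppose that $H\succeq\mu I$, $\E\Cov(X\mid Z)\preceq\tau^2I$ and $\E[\eps^2\mid Z]\le\sigma^2$. For $m\ge2$, the minimax risk over all first stages is
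\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{\sigma^2d}{T}\Big(\frac1\mu+\frac{\tau^2}{(m-1)\mu^2}\Big),
\end{equation}
and the same algorithm attains it (Theorem~\ref{thm:minimax}). The lower bound is non-asymptotic and applies to offline estimators that see $Z$.
\item \textbf{Non-linear models.} With a streaming search added, the limit $\tr\I^{-1}$ holds for smooth identified $g$ and every $m\ge1$ (Theorem~\ref{thm:nonlinear}). No convexity, warm start, compact parameter set or first-stage model is needed. This answers the two non-linear questions above at the level of asymptotic risk.
\end{itemize}

For a concrete comparison, take $m=2$, $S=Z$, $H=\mu I$ and $X=f(Z)+\xi$ in the linear model. Let $(\xi,\eps)$ be centered Gaussian and independent of $Z$, with $\Cov\xi=\tau^2I$, $\E\eps^2=\sigma^2$ and squared multiple correlation $R^2$. The asymptotic covariances have the following traces.
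\begin{center}
\begin{tabular}{ccc}\toprule
Averaged TOSG-IVaR & Efficient one-sample estimators & Algorithm~\ref{alg}\\\midrule
$(1+\tau^2/\mu)\,\sigma^2d/\mu$ & $\sigma^2d/\mu$ & $(1-R^2/2)\,\sigma^2d/\mu$\\\bottomrule
\end{tabular}
\end{center}
The $\mu^{-2}$ term thus disappears for every fixed first stage. By \eqref{eq:headline}, no estimator can remove it uniformly.

\subsection{Literature Review}

\noindent\textbf{Efficient IVaR.} Optimal weighting of moments is due to \citet{Hansen}, and the case $m=1$ of \eqref{eq:closed} is the bound of \citet{Cham}. Offline estimators attain it in distribution \citep{Newey,DIN,CCL}. We borrow ridge regularization of infinitely many moments from \citet{CF}. The variational form of optimal weighting that we use also underlies the work of \citet{BK}.

\medskip\noindent\textbf{Repeated draws.} Using other members of a group as instruments is the idea behind jackknife IV \citep{AIK}. The variance reduction in \eqref{eq:closed} is a conditional version of the gain from unlabeled covariates in mean estimation \citep{ZBC}. Our worst-case lower bound randomizes the first stage, in the spirit of \citet{RR} and \citet{CI}. We are not aware of earlier lower bounds for the oracle of \citet{CRHB}.

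\medskip\noindent\textbf{Streaming IVaR.} \citet{DVB} bound the regret of online two-stage least squares. \citet{SGMM,SLIM}, \citet{OGMM} and \citet{Nguyen} develop stochastic or online GMM estimators that are efficient in distribution for a given finite list of moments. The non-linear theory of \citet{Nguyen} assumes four moments and a monotonicity condition on a compact set, which holds near a consistent pilot estimate. \citet{SR} treat one-sample conditional stochastic optimization with a correctly specified auxiliary model, and obtain the rate $T^{-1/2}$ for a stationarity measure.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_q=(\E|\cdot|^q)^{1/q}$. Balls are closed, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $\clip_b$ is the projection onto $\Ball(0,b)$. For a function $a(S,X_1,\dots,X_m)$, $\sym a$ is its average over all permutations of $X_1,\dots,X_m$.

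\section{Optimally Weighted Stochastic Gradient Method for IVaR}\label{sec:alg}

\begin{assumption}\label{as:basic}
The observations $O_1,O_2,\dots$ are i.i.d.\ outputs of the $m$-sample oracle for \eqref{eq:model}, with $\E|\dot X|^2+\E\eps^2<\infty$ and $H\succeq\mu I$ for some $\mu>0$. If $m=1$, then $S=Z$.
\end{assumption}

\noindent\textbf{Intuition.} The oracle supplies two kinds of mean-zero functions. The first is $\psi(S,X')\eps$, since $\E[\eps\mid Z,X']=0$. The second is any $a(S,X,X')$ with $\sym a=0$. Functions of the second kind do not involve $\theta$, but under confounding they are correlated with those of the first kind and serve as control variates. Call $(\psi,a)$ \emph{admissible} if $\sym a=0$ and $\E[\psi^2(1+\eps^2)+a^2]<\infty$. Define $\I=\I(P)$, where $P$ is the law of $O$, by
\begin{equation}\label{eq:info}
u^\top\I u=\sup_{(\psi,a)\text{ admissible}}\Big\{2\,\E[\psi\,u^\top\dot X]-\E[(\psi\eps+a)^2]\Big\},\qquad u\in\R^d.
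\end{equation}
Statements involving $\I$ assume that these suprema are finite. This holds, for instance, if the conditional variance of $\eps$ given $(S,X,X')$ is bounded away from zero. Lemma~\ref{lem:info} shows that \eqref{eq:info} then defines a positive definite matrix.

We collect both kinds of functions in a sequence $w(\theta)=w(\theta;O)\in\ell^2$. Let $\phi_q(x)=\exp(-|x-q|^2)$, where $q$ ranges over the rational vectors of the appropriate dimension. Enumerate the functions
\[
\phi_q(S,X')\,(g(\theta;X)-Y)\qquad\text{and}\qquad
\phi_q(S,X_1,\dots,X_l,\dots,X_m)-\phi_q(S,X_l,\dots,X_1,\dots,X_m),
\]
where $2\le l\le m$, and multiply the $i$th function by $1/(i+1)$, $i\ge1$. In the linear model with $m\ge2$, place before them the $d$ coordinates of $\bar X'(X^\top\theta-Y)$, where $\bar X'$ is the average of $X_2,\dots,X_m$. For $m=2$, this \emph{leading block} is the TOSG-IVaR direction. In the linear model,
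\begin{equation}\label{eq:envelope}
|w(\ts)|\le(|\bar X'|+1)|\eps|+1,\qquad |\nabla w|\le(|\bar X'|+1)|X|,
\end{equation}
with $\bar X'=0$ if $m=1$.

\medskip\noindent\textbf{Algorithm and Analysis.} Epoch $j\ge0$ consists of the times $2^j\le t<2^{j+1}$. It uses the vector $w_j$ of the first $K_j$ coordinates of $w$, a ridge parameter $\lambda_j\in(0,1]$ and a level $L_j\ge1/\lambda_j$. We require $K_j\ge d$ and $L_j$ to be nondecreasing, and $\lambda_j$ to be nonincreasing. The \emph{default schedule} is
\[
\lambda_j=1/(j+1),\qquad L_j=e^{\sqrt j},\qquad K_j\to\infty\text{ at any speed.}
\]
It involves no parameter of the data distribution. In the linear model we take $\Theta_j=\Ball(0,L_j)$. In Algorithm~\ref{alg}, the recursion for $\gamma$ learns how to combine the coordinates of $w_j$, and the recursion for $\theta$ uses the combination learned in the previous epoch.

\begin{algorithm}[t]
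\caption{Optimally Weighted Stochastic Gradient IVaR}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta_1=0$ and $\gamma_1=0$.
\FOR{$j=0,1,\dots$}
\STATE Set $n=2^j$, $\alpha=n^{-4/5}$ and $b=n^{3/5}$. Pad $\gamma_n$ with zero rows to size $K_j\times d$.
\STATE Replace $\theta_n$ by $\Pi_{\Theta_j}\theta_n$. Store $\Gamma_j=\gamma_n$ and $c_j=\theta_n$.
\FOR{$t=n,\dots,2n-1$}
\STATE Observe $O_t$ and set $z_t=\clip_{L_j}w_j(c_j;O_t)$.
\STATE $\gamma_{t+1}=\clip_{L_j^2}\big(\gamma_t-\alpha\clip_b\big[z_t(z_t^\top\gamma_t)+\lambda_j\gamma_t-\nabla w_j(c_j;O_t)\big]\big)$.
\STATE $\theta_{t+1}=\Pi_{\Theta_j}\big(\theta_t-\alpha\clip_b\big[\Gamma_j^\top w_j(\theta_t;O_t)\big]\big)$.
\ENDFOR
\ENDFOR
\STATE At any time $T$, report the running average $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$.
\end{algorithmic}
\end{algorithm}

The risk is expressed through
\[
G_j=\E\nabla w_j(\ts),\quad \Omega_j=\E[w_j(\ts)w_j(\ts)^\top],\quad
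J_j=G_j^\top(\Omega_j+\lambda_jI)^{-1}G_j,\quad s_j=\min_{|u|=1}|G_ju|.
\]
Given $T$, put $\ell=\lfloor\log_2T\rfloor$, $k=\lfloor2\ell/5\rfloor$ and
\[
\kappa=\max\Big\{1,\ \max_{k\le j\le\ell}\lambda_j^{-1}\E\big(|w(\ts)|^2-L_j^2\big)_+\Big\}.
\]

\begin{assumption}\label{as:lin}
The model is linear, and $\|w(\ts)\|_2\le M$ and $\|\nabla w\|_2\le M$ for some $M\ge1$.
\end{assumption}

For $m=2$, this adds to Assumption~\ref{as:basic} only that $X_2X^\top$ and $X_2Y$ have finite variance, which the analysis of TOSG-IVaR also uses.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:basic} and~\ref{as:lin} hold. Suppose that $L_k\ge\max\{M,|\ts|+1\}$ and $s_k>0$, and set $B=\max\{2,L_\ell,1/s_k\}$. For an absolute constant $C$,
\begin{equation}\label{eq:finite}
\|\bar\theta_T-\ts\|_2\le\sqrt{\frac{\kappa\tr J_k^{-1}}{T}}+\frac{B^C}{T^{3/5}}.
\end{equation}
If $m\ge2$, then $s_k\ge\mu$ for every first stage.
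\end{theorem}

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:basic} and~\ref{as:lin} hold, and let $\|w(\ts)\|_p<\infty$ for some $p>2$. With the default schedule,
\begin{equation}\label{eq:limit}
T\,\E|\bar\theta_T-\ts|^2\to\tr\I^{-1}\qquad\text{and}\qquad\sqrt T(\bar\theta_T-\ts)\Rightarrow N(0,\I^{-1}).
\end{equation}
If $S=Z$, then $\I$ is given by \eqref{eq:closed}.
\end{theorem}

\begin{remark}
Second moments suffice for the rate. Take $\lambda_j\equiv\lambda$, $L_j=e^{\sqrt j}/\lambda$ and $K_j\to\infty$. Then $\kappa=1$ for large $T$ by dominated convergence, and \eqref{eq:finite} gives mean-squared error $\mathcal O(1/T)$ for every $m\ge1$. By \eqref{eq:var} and Lemma~\ref{lem:info} below, the limiting constant in this bound tends to $\tr\I^{-1}$ as $\lambda\downarrow0$.
\end{remark}

\noindent\textbf{Proof techniques.} We use three standard devices: averaging \citep{PJ}, expanding truncations \citep{HFC} and gradient clipping \citep{GDG}. Clipping at $t^{3/5}$ creates a bias of order $t^{-3/5}$, which is negligible. Together with the step size $t^{-4/5}$, it gives fourth-moment bounds on the iterates from second moments of the data. The ridge absorbs the error made by clipping $z_t$. As a result, the leading constant in \eqref{eq:finite} is exactly one when $\kappa=1$, and no eigenvalue of $\Omega_j$ has to be bounded below.

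\section{Optimality of the Method}\label{sec:lower}

The model is linear in this section.

\medskip\noindent\textbf{Worst case.} Fix an atomless law $\nu$ on a Euclidean space, positive numbers $\mu,\tau,\sigma$, and $M_0>15\big(d^3(\mu+\tau^2)^3+\sigma^6\big)$. Let $\mathcal P$ be the set of all oracle laws with $S=Z\sim\nu$ and
\[
|\ts|\le1,\quad H\succeq\mu I,\quad \E\Cov(X\mid Z)\preceq\tau^2I,\quad \E[\eps^2\mid Z]\le\sigma^2,\quad \E|X|^6+\E\eps^6\le M_0.
\]
Let $\mathcal R_T=\inf_{\hat\theta}\sup_{\mathcal P}\E|\hat\theta-\ts|^2$, where the infimum runs over all estimators based on $O_1,\dots,O_T$. Put
\[
c=\frac{\mu}{\tau^2+(m-1)\mu},\qquad \mu_m=(m-1)c\mu.
\]

\begin{theorem}\label{thm:minimax}
For all $m,T\ge1$ and every $r\in(0,1]$ with $(1+c)\tau r<\sigma$,
\begin{equation}\label{eq:minimax}
\mathcal R_T\ge d\,\Big(\frac{T\mu_m}{\sigma^2-(1+c)\tau^2r^2}+\frac{\pi^2d}{r^2}\Big)^{-1}.
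\end{equation}
If $m\ge2$, Algorithm~\ref{alg} with the default schedule satisfies
\[
\lim_{T\to\infty}T\sup_{\mathcal P}\E|\bar\theta_T-\ts|^2=\lim_{T\to\infty}T\mathcal R_T
=\sigma^2d\Big(\frac1\mu+\frac{\tau^2}{(m-1)\mu^2}\Big).
\]
\end{theorem}

Since $\mu_1=0$, no one-sample estimator is uniformly consistent over $\mathcal P$. The hard instances have additive Gaussian noise independent of $Z$, so they obey the additive model of \citet{CRHB}.

\medskip\noindent\textbf{Individual instances.} Let $\M(\theta)$ be the set of laws of $O$ that the oracle can produce with true parameter $\theta$, for some instrument $Z$ of which $S$ is a function. This set is convex, because a mixture label can be added to $Z$. A \emph{path through} $Q\in\M(\ts)$ is a family $Q_u\in\M(\ts+u)$, defined for $u$ near $0\in\R^d$, with the following properties: $Q_0=Q$; the family is differentiable in quadratic mean at $0$; and the sixth moments of $X$ and $Y$ stay bounded. Define
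\[
\mathcal L(Q)=\sup_{\text{paths}}\ \inf_{(\hat\theta_T)}\ \lim_{A\to\infty}\liminf_{T\to\infty}\sup_{|u|\le A/\sqrt T}T\,\E_{Q_u}|\hat\theta_T-\ts-u|^2.
\]

\begin{theorem}\label{thm:local}
Let $m\ge2$, and let $P$ satisfy Assumption~\ref{as:basic} and $\E|X|^6+\E\eps^6<\infty$.
\begin{enumerate}
\item[(a)] Suppose that the law of $X$ given $Z$ is almost surely absolutely continuous with respect to the law of $X$ given $S$. There is $P^\circ\in\M(\ts)$ with finite sixth moments such that $P_\delta=(1-\delta)P+\delta P^\circ$ satisfies
\[
\mathcal L(P_\delta)\ge\tr\I(P_\delta)^{-1}\quad\text{for all }\delta\in(0,1),\qquad\text{and}\qquad\lim_{\delta\downarrow0}\I(P_\delta)=\I(P).
\]
\item[(b)] Suppose that $S=Z$, that $X$ and $\eps$ are bounded, and that $v$ is bounded away from zero. Then $\mathcal L(P)\ge\tr\I(P)^{-1}$, even if paths are restricted to laws with $S=Z$.
\end{enumerate}
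\end{theorem}

The hypothesis of (a) holds if $S=Z$, or if $X$ has a density given $Z$. Theorem~\ref{thm:limit} applies at each $P_\delta$. The upper and lower constants therefore agree along a segment of instances ending at $P$, and they converge to the constant at $P$.

\medskip\noindent\textbf{Proof techniques.} For Theorem~\ref{thm:minimax}, we choose the confounding so that the conditional law of $Y$ given all the regressors does not depend on $X_1$. For Theorem~\ref{thm:local}, the main step is Lemma~\ref{lem:structure}: a function with mean zero throughout the model must have the form $\psi\eps+a$. So the two kinds of functions used by the algorithm exhaust the information in the oracle.

\section{Global Convergence for Non-linear Models}\label{sec:nonlinear}

\begin{assumption}\label{as:nonlin}
The map $g(\cdot;x)$ is twice continuously differentiable, and for every $R$ the variable $\sup_{|\theta|\le R}(|\nabla g(\theta;X)|+|\nabla^2g(\theta;X)|)$ is square integrable. For some $p>2$, $\E|\eps|^p<\infty$. The only $\theta\in\R^d$ with $\E[Y-g(\theta;X)\mid Z]=0$ almost surely is $\ts$.
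\end{assumption}

\noindent\textbf{Algorithm and Analysis.} Now $w$ has no leading block. We run Algorithm~\ref{alg} with the default schedule and
\[
\Theta_j=\Ball(o_j,r_j),\qquad r_j=\exp(-j^{2/3}),\qquad o_0=0.
\]
The center $o_{j+1}$ is computed during epoch $j$ from the same observations. Let $N_j$ be the number of points of the grid $r_j^3\mathbb Z^d\cap\Ball(0,L_j)$. Visit these points in turn, giving each one $\lfloor2^j/N_j\rfloor$ consecutive observations. Accept a point $\theta$ if the average of $\clip_{2^{j/4}}w_j(\theta;O_t)$ over its observations has norm at most $r_j^2$. Let $o_{j+1}$ be an accepted point of least norm. If there is none, or if $N_j>2^j$, set $o_{j+1}=0$.

\begin{theorem}\label{thm:nonlinear}
Under Assumptions~\ref{as:basic} and~\ref{as:nonlin}, this procedure satisfies \eqref{eq:limit} for every $m\ge1$. If $S=Z$, then $\I$ is given by \eqref{eq:closed}.
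\end{theorem}

\noindent\textbf{Additional discussion.} Following a grid search by local steps is classical \citep{Rob}, as is the use of infinitely many moments to preserve global identification \citep{DL}. Here the search fails with probability smaller than any power of $T$, so it does not affect the mean-squared error. Choosing the accepted point of least norm removes the need for a compact parameter set. The grid is exponential in $d$, so Theorem~\ref{thm:nonlinear} is not a polynomial-time guarantee.

\section{Conclusion}

We found the worst-case and local constants for IVaR with an $m$-sample oracle, and attained both with one streaming method. The results are sharp to first order in $T$. We have not optimized the remainder in \eqref{eq:finite}, and the speed at which $J_k$ approaches $\I$ depends on the instance and can be slow. The guarantees concern the averaged iterate, and we report no experiments. Sharp second-order terms and dependent data are not treated here.

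\appendix

\section{Per-iteration Complexities}

Apart from evaluating $w_j$ and its Jacobian, a step of Algorithm~\ref{alg} in epoch $j$ takes $\mathcal O(K_jd)$ arithmetic operations and stores $\mathcal O(K_jd)$ numbers. The sequence $K_j$ may diverge arbitrarily slowly. The search of Section~\ref{sec:nonlinear} adds one running average and two grid points. No observation is stored.

\section{Proofs for Section~\ref{sec:alg}}

We write $\E_t$ for expectation given $O_1,\dots,O_{t-1}$, and pad vectors and matrices with zeros when needed. The letter $C$ denotes absolute constants. Clipping is $1$-Lipschitz, and $|x-\clip_bx|\le|x|^2/b$. Completing the square gives
\begin{equation}\label{eq:var}
u^\top J_ju=\max_{y\in\R^{K_j}}\big\{2y^\top G_ju-y^\top\Omega_jy-\lambda_j|y|^2\big\}.
\end{equation}
Hence $J_j$ is nondecreasing in $j$. The same is clearly true of $s_j$.

\subsection{Proof of Theorem~\ref{thm:finite}}

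We begin with one epoch of a generic recursion.

\begin{lemma}\label{lem:epoch}
Let $\alpha=n^{-4/5}$, $b=n^{3/5}$ and $x_{t+1}=\Pi_{\mathcal C}(x_t-\alpha\clip_bv_t)$ for $n\le t<2n$. Suppose that the closed convex set $\mathcal C$, the points $x_n,x_*\in\mathcal C$ and a variable $\zeta\ge0$ are determined by $O_1,\dots,O_{n-1}$. Suppose also that, for a constant $D\ge2$,
\[
\operatorname{diam}\mathcal C\le D,\qquad\E_t|v_t|^2\le D^2,\qquad
\langle\E_tv_t,x_t-x_*\rangle\ge D^{-1}|x_t-x_*|^2-\zeta|x_t-x_*|.
\]
Then, for $q\in\{2,4\}$ and $n\le t\le2n$,
\[
\E|x_t-x_*|^q\le\mathbf 1\{t<2n\}\,\E|x_n-x_*|^q+D^C\big(n^{-(q+2)/5}+\E\zeta^q\big).
\]
\end{lemma}

\begin{proof}
Put $e=x_t-x_*$, $u=\clip_bv_t$, $h=1/D$ and $\zeta'=\zeta+D^2/b$. We have
\[
\langle\E_tu,e\rangle\ge h|e|^2-\zeta'|e|,\qquad \E_t|u|^2\le D^2,\qquad \E_t|u|^4\le b^2D^2,
\]
and $|x_{t+1}-x_*|\le|e-\alpha u|$. Since $2\zeta'|e|\le h|e|^2+\zeta'^2/h$,
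\[
\E_t|x_{t+1}-x_*|^2\le(1-\alpha h)|e|^2+\alpha(\zeta'^2/h+\alpha D^2).
\]
For the fourth moment, use
\begin{gather*}
|e-\alpha u|^4\le|e|^4-4\alpha|e|^2\langle e,u\rangle+8\alpha^2|e|^2|u|^2+3\alpha^4|u|^4,\\
4|e|^3\zeta'\le h|e|^4+27\zeta'^4/h^3,\qquad 8\alpha D^2|e|^2\le2h|e|^4+8\alpha^2D^4/h.
\end{gather*}
These give
\[
\E_t|x_{t+1}-x_*|^4\le(1-\alpha h)|e|^4+\alpha\big(27\zeta'^4/h^3+8\alpha^2D^4/h+3\alpha^3b^2D^2\big).
\]
Note that $\alpha^3b^2=n^{-6/5}$, and iterate both inequalities. At $t=2n$, the initial term is at most $D^q\exp(-hn^{1/5})\le720D^{q+6}n^{-6/5}$.
\end{proof}

The next proposition covers linear and non-linear models together. Write $\Psi(\theta)=\E w(\theta)$ and $G(\theta)=\E\nabla w(\theta)$, and let a subscript $j$ select the first $K_j$ rows. Note that $\Psi(\ts)=0$.

\begin{proposition}\label{prop:core}
Fix $T$. Suppose that there are a convex set $\Theta$ and constants $M\ge1$, $\Lambda\ge0$, $B\ge2$ with the following properties.
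\begin{enumerate}
\item[(i)] $\|w(\ts)\|_2\le M$. For $\theta,\theta'\in\Theta$, $\|\nabla w(\theta)\|_2\le M$ and $|G(\theta)-G(\theta')|\le\Lambda|\theta-\theta'|$.
\item[(ii)] $M\le L_k$ and $\max\{L_\ell,\Lambda,1/s_k\}\le B$. For $j\le\ell$, the ball $\Theta_j$ is determined before epoch $j$ and lies in $\Ball(\ts,2B)$.
\item[(iii)] For $k\le j\le\ell$, $\Ball(\ts,1/B)\subset\Theta_j\subset\Theta$, and $8\Lambda L_j^4|\theta-\ts|\le s_k^2$ for all $\theta\in\Theta_j$.
\end{enumerate}
Then \eqref{eq:finite} holds.
\end{proposition}

\begin{proof}
Write $x\lesssim y$ for $x\le B^Cy$, and put $e_t=\theta_t-\ts$. Call a random variable $\Delta$ \emph{$j$-small} if $\|\Delta\|_2\lesssim2^{-2j/5}$ and $\|\Delta\|_4\lesssim2^{-3j/10}$. By (i), for $\theta=\ts+e\in\Theta$,
\begin{equation}\label{eq:lip}
\|w(\theta)-w(\ts)\|_2\le M|e|,\qquad|\Psi(\theta)|\le M|e|,\qquad|\Psi(\theta)-G(\ts)e|\le\Lambda|e|^2.
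\end{equation}

\emph{Step 1: the weights.} For $k\le j<\ell$, let $\hat\Omega_j=\E_t[z_tz_t^\top]$, which is the same for all $t$ in epoch $j$. Define
\[
\tilde\gamma_j=(\hat\Omega_j+\lambda_jI)^{-1}G_j(c_j),\qquad
\gamma_j^*=(\hat\Omega_j+\lambda_jI)^{-1}G_j,\qquad A_j=G_j^\top\gamma_j^*.
\]
The matrix $A_j$ is symmetric. Since $0\preceq\hat\Omega_j\preceq L_j^2I$ and $M/\lambda_j\le L_j^2$,
\begin{equation}\label{eq:gam}
|\tilde\gamma_j|,|\gamma_j^*|\le L_j^2,\qquad|\tilde\gamma_j-\gamma_j^*|\le\Lambda L_j|c_j-\ts|,\qquad A_j\succeq\frac{s_k^2}{2L_j^2}I.
\end{equation}
Before clipping, the direction in the update of $\gamma$ has conditional mean $(\hat\Omega_j+\lambda_jI)(\gamma_t-\tilde\gamma_j)$ and conditional second moment $\lesssim1$. Lemma~\ref{lem:epoch} with $\zeta=0$ shows that $\Gamma_{j+1}-\tilde\gamma_j$ is $j$-small.

\emph{Step 2: the iterates.} In epoch $j+1$, the direction in the update of $\theta$, before clipping, has conditional second moment $\lesssim1$. Its conditional mean is
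\[
A_je_t+\gamma_j^{*\top}\big(\Psi(\theta_t)-G(\ts)e_t\big)+(\tilde\gamma_j-\gamma_j^*)^\top\Psi(\theta_t)+(\Gamma_{j+1}-\tilde\gamma_j)^\top\Psi(\theta_t).
\]
By \eqref{eq:lip}, \eqref{eq:gam} and (iii), the two middle terms have total norm at most
\[
\Lambda L_j^2\big(|e_t|+|c_j-\ts|\big)|e_t|\le\frac{s_k^2}{4L_j^2}|e_t|.
\]
So Lemma~\ref{lem:epoch} applies with $\zeta=M|\Gamma_{j+1}-\tilde\gamma_j|$. It follows that, for $k+1\le j\le\ell$, the error at the end of epoch $j$ is $j$-small. The projection at the start of the next epoch cannot increase it. A second use of the lemma shows that, for $k+2\le j\le\ell$, all errors in epoch $j$ are $j$-small, including $c_j-\ts$. By \eqref{eq:gam}, $\Delta_j=\Gamma_j-\gamma_{j-1}^*$ is then $j$-small for $k+3\le j\le\ell$.

\emph{Step 3: averaging.} Let $t$ lie in an epoch $j\ge k+3$, and let $n=2^j$. Put
\[
u_t=\clip_b\big[\Gamma_j^\top w(\theta_t;O_t)\big],\qquad
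\xi_t=\clip_b\big[\gamma_{j-1}^{*\top}w(\ts;O_t)\big],\qquad
D_t=A_{j-1}^{-1}(\xi_t-\E_t\xi_t).
\]
Define $p_t$ by $e_{t+1}=e_t-\alpha(u_t+p_t)$, where $e_{2n}$ is taken before the next epoch's projection. With $R_t=u_t+p_t-A_{j-1}e_t-(\xi_t-\E_t\xi_t)$, we have the identity
\begin{equation}\label{eq:pr}
e_t=-D_t+A_{j-1}^{-1}\big[(e_t-e_{t+1})/\alpha-R_t\big].
\end{equation}
As $\theta_t\in\Theta_j$, we have $|p_t|\le|u_t|$. By (iii), $p_t=0$ unless $|e_t-\alpha u_t|>1/B$. Therefore $|p_t|\le2B^2|u_t|(|e_t|^2+\alpha^2|u_t|^2)$, which gives
\[
\E_t|p_t|\lesssim|e_t|^2+\alpha^2b,\qquad\|p_t\|_2\lesssim\|e_t\|_4^2+\alpha^2b^2\lesssim n^{-2/5}.
\]
By \eqref{eq:lip}, $|\E_tu_t-A_{j-1}e_t|\lesssim b^{-1}+|\Delta_j||e_t|+|e_t|^2$. Hence $\|\E_tR_t\|_2\lesssim n^{-3/5}$. The Lipschitz property of clipping gives $\|u_t-\xi_t\|_2\lesssim\|e_t\|_2+\|\Delta_j\|_2$, and $\Psi(\ts)=0$ gives $|\E_t\xi_t|\lesssim1/b$. Hence $\|R_t\|_2\lesssim n^{-2/5}$.

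Sum \eqref{eq:pr} over any initial segment of the epoch. The telescoping term has $L^2$ norm $\lesssim n^{4/5}n^{-2/5}=n^{2/5}$. Splitting $R_t$ into its conditional mean and a martingale difference shows that
\[
\Big\|\sum R_t\Big\|_2\lesssim n\cdot n^{-3/5}+n^{1/2}n^{-2/5}\lesssim n^{2/5}.
\]
The times $t<2^{k+3}\le8T^{2/5}$ contribute at most $2B$ each. Summing over epochs, we obtain
\begin{equation}\label{eq:expansion}
\Big\|T(\bar\theta_T-\ts)+\sum_{2^{k+3}\le t\le T}D_t\Big\|_2\lesssim T^{2/5}.
\end{equation}

\emph{Step 4: the variance.} Clipping multiplies a vector by a scalar in $[0,1]$. Thus, for $t$ in epoch $j+1\ge k+3$,
\[
\E_t[D_tD_t^\top]\preceq V_j:=A_j^{-1}\gamma_j^{*\top}\Omega_j\gamma_j^*A_j^{-1}.
\]
Let $\Omega_j^c$ be the second-moment matrix of $\clip_{L_j}w_j(\ts)$. By the definition of $\kappa$, $\Omega_j^c\preceq\Omega_j\preceq\Omega_j^c+\kappa\lambda_jI$. By \eqref{eq:lip}, $|\hat\Omega_j-\Omega_j^c|\le\lambda_j\omega_j$, where $\omega_j=2L_jM|c_j-\ts|/\lambda_j$ is $j$-small. Since $\kappa\ge1$, it follows that
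\[
\Omega_j\preceq(\kappa+\omega_j)(\hat\Omega_j+\lambda_jI),\qquad
\hat\Omega_j+\lambda_jI\preceq(1+\omega_j)(\Omega_j+\lambda_jI).
\]
The first inequality gives $V_j\preceq(\kappa+\omega_j)A_j^{-1}$, and the second gives $A_j^{-1}\preceq(1+\omega_j)J_j^{-1}$. Therefore
\begin{equation}\label{eq:sandwich}
V_j\preceq\kappa(1+\omega_j)^2J_k^{-1}.
\end{equation}
Orthogonality of the $D_t$ and Minkowski's inequality now give
\[
\Big\|\sum D_t\Big\|_2\le\sqrt{\kappa\tr J_k^{-1}}\,\big(\sqrt T+B^CT^{1/10}\big).
\]
Finally, $\kappa\le M^2L_\ell$, $\tr J_k^{-1}\le d(M^2+1)/s_k^2$ and $ds_k^2\le|G_k|^2\le M^2$. So $\kappa\tr J_k^{-1}\lesssim1$, and \eqref{eq:finite} follows from \eqref{eq:expansion}.
\end{proof}

Theorem~\ref{thm:finite} is the case $\Theta=\R^d$, $\Lambda=0$. If $m\ge2$, the first $d$ rows of $G_k$ equal $\E[\bar X'X^\top]=H$, so $s_k\ge\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

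The span of the $\phi_q$ is dense in $L^2(\rho)$ for every finite Borel measure $\rho$. Indeed, if $h$ is orthogonal to all of them, then the convolution of $h\rho$ with a Gaussian vanishes, and Fourier transformation gives $h\rho=0$. As a consequence, for square-integrable $h(X)$,
\begin{equation}\label{eq:ident}
\E[\phi_q(S,X')h(X)]=0\text{ for all }q\quad\Longrightarrow\quad\E[h(X)\mid Z]=0.
\end{equation}
To see this, note that the hypothesis gives $\E[h(X)\mid S,X']=0$. For $m=1$ this is the conclusion. For $m\ge2$ it implies $\E\big[\E[h(X)\mid Z]^2\big]=\E[h(X_1)h(X_2)]=0$.

\begin{lemma}\label{lem:info}
Let Assumption~\ref{as:basic} and either Assumption~\ref{as:lin} or~\ref{as:nonlin} hold, and let $K_j\to\infty$ and $\lambda_j\to0$. Then $s_j>0$ for large $j$, and $J_j\uparrow\I$. The supremum in \eqref{eq:info} may be restricted to bounded pairs. If $S=Z$, then \eqref{eq:closed} holds.
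\end{lemma}

\begin{proof}
If $G(\ts)u=0$, then \eqref{eq:ident} gives $u^\top Hu=0$, so $u=0$. Thus $G_j^\top G_j$ increases to a positive definite matrix.

By \eqref{eq:var}, $\lim_ju^\top J_ju$ is the supremum in \eqref{eq:info} over the pairs that come from finite combinations of coordinates of $w$. These pairs are admissible. The objective is continuous for the norm $(\E[\psi^2(1+\eps^2)+a^2])^{1/2}$, so it suffices to show that the bounded ones among them are dense. For $\psi$, apply the density statement above to $\rho(\cdot)=\E[(1+\eps^2)\mathbf 1\{(S,X')\in\cdot\}]$. For $a$, suppose that $\sym a=0$ and that $a$ is orthogonal to all the differences listed in $w$. By exchangeability and density, $a$ is invariant under each transposition $(1\,l)$. These generate all permutations, so $a=\sym a=0$.

Now let $S=Z$. Write $\varrho(Z,X)=\E[\eps\mid Z,X]$ and
\begin{equation}\label{eq:eta}
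\eta=\eps-\varrho(Z,X_1)+\frac1m\sum_{l=1}^m\varrho(Z,X_l).
\end{equation}
Conditional independence and symmetry give $\E[\eta^2\mid Z]=v$, $\E[\eta\eps\mid Z,X']=v$ and $\E[\eta a\mid Z]=0$ for admissible $a$. With $\bar\psi=\E[\psi\mid Z]$, the conditional Cauchy--Schwarz inequality yields $\E[(\psi\eps+a)^2\mid Z]\ge v\bar\psi^2$. So the objective in \eqref{eq:info} is at most
\[
\E[2\bar\psi\,u^\top f-v\bar\psi^2]\le\E[(u^\top f)^2/v],\qquad\text{where }0/0=0.
\]
Conversely, for bounded $h$, the function $h(Z)\eta$ comes from an admissible pair with objective $\E[2h\,u^\top f-vh^2]$. Let $h$ be $u^\top f/v$ truncated at level $N$, and let $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:clt}
In the setting of Lemma~\ref{lem:info}, use the default schedule and let $\|w(\ts)\|_p<\infty$ for some $p>2$. If the hypotheses of Proposition~\ref{prop:core} hold for all large $T$ with $B=T^{o(1)}$, then \eqref{eq:limit} holds.
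\end{lemma}

\begin{proof}
We have $\lambda_j^{-1}\E(|w(\ts)|^2-L_j^2)_+\le(j+1)L_j^{2-p}\E|w(\ts)|^p\to0$, so $\kappa=1$ for large $T$. Now \eqref{eq:finite} and Lemma~\ref{lem:info} give $\limsup_TT\,\E|\bar\theta_T-\ts|^2\le\tr\I^{-1}$.

Next we show that $V_j\succeq\I^{-1}$. Fix $u$, and put $y=\gamma_j^*A_j^{-1}u$. For $i\ge j$ we have $G_i^\top y=u$ and $y^\top\Omega_iy=u^\top V_ju$. Applying \eqref{eq:var} to the vector $J_i^{-1}u$ gives $u^\top J_i^{-1}u\le u^\top V_ju+\lambda_i|y|^2$. Let $i\to\infty$.

For $t$ in epoch $j+1$, put $D_t^\circ=A_j^{-1}\gamma_j^{*\top}w(\ts;O_t)$. These are martingale differences with conditional covariance $V_j$. All sums below run over $2^{k+3}\le t\le T$. The lower bound on $V_j$ and \eqref{eq:sandwich} show that $T^{-1}\sum\E_t[D_t^\circ D_t^{\circ\top}]\to\I^{-1}$ in $L^1$. Also $T^{-p/2}\sum\E|D_t^\circ|^p\le T^{1-p/2+o(1)}\to0$. Convergence of the conditional covariances and this Lyapunov condition imply $T^{-1/2}\sum D_t^\circ\Rightarrow N(0,\I^{-1})$ \citep[Corollary~3.1]{HH}.

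From $|x-\clip_bx|^2\le|x|^pb^{2-p}$ we get $\E|D_t-D_t^\circ|^2\le T^{o(1)}2^{-3k(p-2)/5}\to0$, uniformly in $t$. Hence $T^{-1/2}\sum(D_t-D_t^\circ)\to0$ in $L^2$. With \eqref{eq:expansion}, this proves the central limit theorem. Fatou's lemma then gives $\liminf_TT\,\E|\bar\theta_T-\ts|^2\ge\tr\I^{-1}$.
\end{proof}

In the linear model, Proposition~\ref{prop:core} applies for all large $T$ with $B=\max\{2,L_\ell,1/s_k\}=T^{o(1)}$. The two lemmas prove Theorem~\ref{thm:limit}. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Let $m\ge2$. By \eqref{eq:envelope}, $\|w(\ts)\|_3$ and $\|\nabla w\|_2$ are bounded uniformly over $\mathcal P$. So, uniformly over $\mathcal P$, Theorem~\ref{thm:finite} applies for large $T$ with $\kappa=1$ and $B=T^{o(1)}$. Conditional independence gives
\[
\Sigma:=\E[\eps^2\bar X'\bar X'^\top]\preceq\sigma^2\Big(H+\frac{\tau^2}{m-1}I\Big).
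\]
Restricting \eqref{eq:var} to the leading block gives $J_k^{-1}\preceq H^{-1}(\Sigma+\lambda_kI)H^{-1}$. Since $1/\mu_m=1/\mu+\tau^2/((m-1)\mu^2)$, we get $\tr J_k^{-1}\le\sigma^2d/\mu_m+d\lambda_k/\mu^2$. Therefore
\[
\limsup_{T\to\infty}T\sup_{\mathcal P}\E|\bar\theta_T-\ts|^2\le\sigma^2d/\mu_m.
\]

\emph{Lower bound.} Take $\mu'>\mu$ so close to $\mu$ that the strict inequalities for $M_0$ and $r$ persist. Until the last step, compute $c$ and $\mu_m$ from $\mu'$. Put $\sigma_1^2=\sigma^2-(1+c)\tau^2r^2$.

Partition the instrument space into $N$ cells of equal $\nu$-measure. Let $f$ be constant on each cell, with independent $N(0,\mu'I)$ values. For $|\theta|\le r$, generate
\[
X_l=f(Z)+\xi_l,\qquad Y=\theta^\top(f(Z)-c\,\xi_1)+\zeta.
\]
Here $Z$, the vectors $\xi_l\sim N(0,\tau^2I)$ and $\zeta\sim N(0,\sigma_1^2-c(1+c)\tau^2|\theta|^2)$ are independent. The variance of $\zeta$ is at least $\sigma^2-(1+c)^2\tau^2r^2>0$. The error $Y-\theta^\top X_1=\zeta-(1+c)\theta^\top\xi_1$ is centered Gaussian and independent of $Z$, with variance $\sigma_1^2+(1+c)\tau^2|\theta|^2\le\sigma^2$. A standard Gaussian vector in $\R^d$ has sixth moment at most $15d^3$. So, by the law of large numbers over the cells, all these laws belong to $\mathcal P$ with probability tending to one as $N\to\infty$.

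Give the coordinates of $\theta$ independent priors on $[-r/\sqrt d,r/\sqrt d]$ with density proportional to $\cos^2(\pi\sqrt d\,x/(2r))$. Each has Fisher information $\pi^2d/r^2$. We may assume that the estimator takes values in the unit ball, so the loss is at most $4$. With probability at least $1-T^2/N$, the instruments $Z_1,\dots,Z_T$ fall in distinct cells. Letting $N\to\infty$, we see that $\mathcal R_T$ is at least the Bayes risk in the experiment where each $f(Z_t)$ is replaced by an independent $W_t\sim N(0,\mu'I)$.

In that experiment, given $(Z,X_1,\dots,X_m)$,
\[
W\sim N\Big(\frac c{1+c}\sum_{l=1}^mX_l,\ \frac{c\tau^2}{1+c}I\Big).
\]
Since $W-c\xi_1=(1+c)W-cX_1$, the conditional law of $Y$ is $N(\theta^\top D,\sigma_1^2)$, where $D=c\sum_{l\ge2}X_l$. The law of $(Z,X_1,\dots,X_m)$ does not depend on $\theta$, and $\E[DD^\top]=\mu_mI$. So the sample has Fisher information $(T\mu_m/\sigma_1^2)I$.

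The van Trees inequality \citep{GL} states that the Bayes risk for each coordinate is at least the reciprocal of the sum of the sample and prior Fisher informations. Summing over coordinates and letting $\mu'\downarrow\mu$ gives \eqref{eq:minimax}. For $m\ge2$, let $T\to\infty$ and then $r\downarrow0$ to obtain $\liminf_TT\mathcal R_T\ge\sigma^2d/\mu_m$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We use the coordinates $(S,X,X',\eps)$, where $\eps=Y-X^\top\ts$ under every law. For a law $R$, let $R^g$ be the law obtained by replacing $\eps$ with an independent $N(0,1)$ variable.

Define a reference law $\bar P\in\M(\ts)$, with expectation $\bar\E$, as follows. Draw $(S,X,\eps)$ from $P$. With probability $1/3$ each, keep $\eps$, replace it by $0$, or replace it by an independent $N(0,1)$ variable. Then draw $X_2,\dots,X_m$ independently from the law of $X$ given $S$. Under the hypothesis of (a), both $P$ and $P^g$ are absolutely continuous with respect to $\bar P$. Let $\mathcal Q$ be the set of laws in $\M(\ts)$ that have a bounded density with respect to $\bar P$. It is closed under $R\mapsto R^g$.

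\begin{lemma}\label{lem:structure}
Let $U\in L^2(\bar P)$ be symmetric in $X_2,\dots,X_m$, and suppose that $\E_RU=0$ for all $R\in\mathcal Q$. Then, $\bar P$-almost surely, $U=\psi(S,X')\eps+a(S,X,X')$ for some $\psi$ and $a$ with $\sym a=0$.
\end{lemma}

\begin{proof}
Let $q(S,X)$ lie between two positive constants. Let $\chi(S,X,\eps)\ge0$ be bounded, with $\bar\E[\chi\mid S,X]=1$ and $\bar\E[q\chi\eps\mid S]=0$. The measure $\chi\prod_{l=1}^mq(S,X_l)\,d\bar P$ is proportional to an oracle law with instrument $S$, and this law belongs to $\mathcal Q$. Hence
\begin{equation}\label{eq:test}
\bar\E\Big[U\chi\prod_{l=1}^mq(S,X_l)\Big]=0.
\end{equation}

Let $a$ be the value of $U$ at $\eps=0$. It is well defined and square integrable, because $\bar P(\eps=0\mid S,X,X')\ge1/3$. Taking $\chi$ to be $\chi_0=\mathbf 1\{\eps=0\}/\bar P(\eps=0\mid S,X)$ gives $\bar\E[a\prod_lq(S,X_l)]=0$. We now polarize, as in the proof that order statistics are complete \citep{Halmos}. Put $q=1+\sum_lt_lh_l$, with bounded $h_l$ and small $t_l$, and take the coefficient of $t_1\cdots t_m$. This gives $\bar\E[(\sym a)\prod_lh_l(S,X_l)]=0$, so $\sym a=0$.

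Put $U_1=U-a$, so that $U_1\chi_0=0$. Let $y(S,X,\eps)\ge0$ be bounded, with $\bar\E[y\eps\mid S]=0$. For small $t>0$, we may take
\[
\chi=\chi_0+t\,\big(y-\bar\E[y\mid S,X]\chi_0\big)/q
\]
in \eqref{eq:test}. We obtain $\bar\E[U_1y\prod_{l\ge2}q(S,X_l)]=0$. Polarization and the symmetry of $U_1$ give
\begin{equation}\label{eq:orth}
\bar\E[U_1y\mid S,X']=0.
\end{equation}
Since $\bar\E[\eps\mid S]=0$, constants may be added to $y$. So \eqref{eq:orth} also holds without the condition $y\ge0$.

Finally, let $h(S,X,\eps)$ be any bounded function, and put $\beta(S)=\bar\E[|\eps|\mid S]>0$. The function $y=h-\operatorname{sign}(\eps)\bar\E[h\eps\mid S]/\beta(S)$ is bounded and satisfies $\bar\E[y\eps\mid S]=0$. With $\psi=\bar\E[U_1\operatorname{sign}(\eps)\mid S,X']/\beta(S)$, equation \eqref{eq:orth} reads $\bar\E[(U_1-\psi\eps)h\mid S,X']=0$. As $h$ is arbitrary, $U_1=\psi\eps$.
\end{proof}

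We use two standard facts from \citet[Section~25.5.2 and Theorem~8.11]{vdV}. First, differentiability in quadratic mean passes from a random element to any measurable function of it, and the new score is the conditional expectation of the old one. Second, a path through $Q$ with nonsingular Fisher information $F$ gives $\mathcal L(Q)\ge\tr F^{-1}$.

\medskip\noindent\emph{Part (a), Step 1: the law $P^\circ$.} Choose $R_1=\bar P,R_2,\dots$ in $\mathcal Q$ whose densities are $L^2(\bar P)$-dense among the densities of $\mathcal Q$. Enlarge the list so that it is closed under $R\mapsto R^g$. Put $P^{(i)}=(R_i+R_i^g)/2$. Choose positive weights $\pi_i$ with sum one such that $\sum_i\pi_iP^{(i)}$ has a bounded density with respect to $\bar P$, and set
\[
P^\circ=\tfrac12P^g+\tfrac12\sum_{i\ge1}\pi_iP^{(i)}.
\]
This law lies in $\M(\ts)$ and has finite sixth moments. Since $P^\circ\ge\frac12(P^\circ)^g$, we have $\E_{P^\circ}(\psi\eps+a)^2\ge\frac12\E_{P^\circ}\psi^2$. Hence $\I(P^\circ)\preceq2\,\E_{P^\circ}[XX^\top]$.

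For each bounded pair $(\psi,a)$, the objective in \eqref{eq:info} under $P_\delta$ is affine in $\delta$. So $\delta\mapsto u^\top\I(P_\delta)u$ is convex and lower semicontinuous on $[0,1]$, and finite at both ends. It is therefore continuous at $0$.

\medskip\noindent\emph{Step 2: paths.} Fix $\delta\in(0,1)$. From now on, $\E$ refers to $P_\delta$. Write $P_\delta=\sum_{i\ge0}q_iP^{(i)}$, where
\[
q_0=1-\delta/2,\qquad q_0P^{(0)}=(1-\delta)P+\tfrac\delta2P^g,\qquad q_i=\delta\pi_i/2\quad(i\ge1).
\]
Each $P^{(i)}$ is generated by drawing from a law in $\M(\ts)$, with its own instrument $Z$, and then replacing $\eps$ by a standard normal variable on an independent event $E$ of probability $\beta_i$. Here $\beta_0=\delta/(2-\delta)$, and $\beta_i=1/2$ for $i\ge1$. Put $f=\E[X\mid i,Z]$.

Take vectors $h_i\in\R^d$ with sum zero, only finitely many of them nonzero. Define $Q_u$ by drawing the label $i$ with probability $q_i+h_i^\top u$, and by drawing $\eps$ from $N(u^\top f/\beta_i,1)$ on $E$. Then $\E_{Q_u}[\eps-u^\top X\mid i,Z]=0$, so $Q_u\in\M(\ts+u)$. The sixth moments stay bounded. If $(i,Z,\mathbf 1_E)$ is also observed, this is a smooth reweighting combined with a Gaussian shift by a square-integrable amount. It is therefore differentiable in quadratic mean, with score $h_i/q_i+\mathbf 1_Ef\eps/\beta_i$. So $Q_u$ is a path, and its score is
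\[
\dot\ell+\sum_ih_i\frac{dP^{(i)}}{dP_\delta},\qquad\text{where }\dot\ell=\E[\mathbf 1_Ef\eps/\beta_i\mid O].
\]
Let $\mathcal N$ be the closed span in $L^2(P_\delta)$ of the bounded functions $d(P^{(i)}-P^{(0)})/dP_\delta$. Let $U$ be $\dot\ell$ minus its coordinatewise projection onto $\mathcal N$. By choosing the $h_i$, we obtain paths whose Fisher information is arbitrarily close to $\E[UU^\top]$. It remains to show that $0\prec\E[UU^\top]\preceq\I(P_\delta)$.

\medskip\noindent\emph{Step 3: the form of $U$.} Orthogonality to $\mathcal N$ means that $\E_{P^{(i)}}U$ does not depend on $i$. Its value is zero, because $\E U=0$. As the list is closed under $R\mapsto R^g$, we get $\E_{R_i^g}U=0$, and then $\E_{R_i}U=0$. Also $U\in L^2(\bar P)$, since $P_\delta$ dominates a multiple of $\bar P$. By density, $\E_RU=0$ for all $R\in\mathcal Q$.

All the laws above are invariant under permutations of $X_2,\dots,X_m$, so $U$ is symmetric in these variables. Lemma~\ref{lem:structure} gives $U=\psi\eps+a$, with vector-valued $\psi$ and $a$. This also holds $P_\delta$-almost surely, because $P_\delta\ll\bar P$. Since $P_\delta\ge(\min_i\beta_i)P_\delta^g$, we have $\E[|\psi|^2+|a|^2]=\E_{P_\delta^g}|U|^2<\infty$. Then $\psi\eps=U-a$ is square integrable as well, so $(u^\top\psi,u^\top a)$ is admissible for every $u$.

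For any admissible $(\psi',a')$, integrating out $E$ and the normal variable gives
\begin{equation}\label{eq:riesz}
\E[(\psi'\eps+a')\dot\ell]=\E[\psi'f]=\E[\psi'X].
\end{equation}
Hence $\E(u^\top U)^2=\E[u^\top U\,u^\top\dot\ell]=\E[u^\top\psi\,u^\top X]$. It follows that
\[
\E(u^\top U)^2=2\,\E[u^\top\psi\,u^\top X]-\E(u^\top U)^2\le u^\top\I(P_\delta)u.
\]
For bounded $\psi'$, the function $\psi'\eps$ is orthogonal to $\mathcal N$, so \eqref{eq:riesz} gives $\E[\psi'\eps U]=\E[\psi'X]$. If $u^\top U=0$, then \eqref{eq:ident} gives $\E(u^\top f)^2=0$. The component $i=0$ then forces $u^\top Hu=0$, so $u=0$. This proves (a).

\medskip\noindent\emph{Part (b).} Put $y=\eps-(1-1/m)\varrho(Z,X)$. Then $\E[y\mid Z]=0$, $\E[y\eps\mid Z]=v$ and $\E[y\mid Z,X]=\varrho(Z,X)/m$. Multiply the conditional law of $(X,\eps)$ given $Z$ by $1+t_u(Z)y$, where
\[
t_u(Z)=\frac{u^\top f(Z)}{v(Z)-u^\top\E[Xy\mid Z]},
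\]
and draw $X_2,\dots,X_m$ from the new conditional law of $X$. For small $u$, the factor is positive and uniformly smooth in $u$. The choice of $t_u$ makes the conditional mean of $\eps-u^\top X$ zero. So this is a path with $S=Z$. Its score is $f\eta/v$, with $\eta$ as in \eqref{eq:eta}, and its Fisher information is $\E[ff^\top/v]=\I(P)$. \qed

\section{Proofs for Section~\ref{sec:nonlinear}}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Let $\Theta=\Ball(0,|\ts|+2)$. By Assumption~\ref{as:nonlin}, condition (i) of Proposition~\ref{prop:core} holds for some $M$ and $\Lambda$, and $\sup_{\theta\in\Theta}\|w(\theta)\|_2<\infty$.

\medskip\noindent\emph{Step 1: identification.} There are $j_0$ and $a_0>0$ such that
\begin{equation}\label{eq:sep}
|\Psi_j(\theta)|\ge a_0|\theta-\ts|\qquad\text{for all }\theta\in\Theta\text{ and }j\ge j_0.
\end{equation}
On a small open ball around $\ts$, this follows from \eqref{eq:lip} and from $s_j>0$ (Lemma~\ref{lem:info}). The rest of $\Theta$ is compact. By \eqref{eq:ident} with $h=g(\theta;\cdot)-g(\ts;\cdot)$, it is covered by the increasing open sets $\{\Psi_j\ne0\}$. So one of them covers it, and $|\Psi_j|$ has a positive minimum there. Since $|\Psi_j|$ is nondecreasing in $j$, \eqref{eq:sep} follows.

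\medskip\noindent\emph{Step 2: the search.} Put $n=2^j$. Both $N_j$ and $1/r_j$ are $n^{o(1)}$. Let $E_j$ be the event that, at every grid point $\theta\in\Theta$, the computed average is within $r_j^2/2$ of $\Psi_j(\theta)$. The clipping bias is $\mathcal O(n^{-1/4})$ uniformly on $\Theta$, and hence at most $r_j^2/4$ for large $j$.

The average of $N$ independent centered vectors of norm at most $A$ has norm at least $x$ with probability at most $2\exp(-Nx^2/(2A^2))$, in any dimension \citep[Theorem~3.5]{Pin}. Take $N=\lfloor n/N_j\rfloor$, $A=2n^{1/4}$ and $x=r_j^2/4$. A union bound gives $\mathbb P(E_j^c)\le\exp(-n^{1/3})$ for large $j$.

For large $j$, the grid has a point within $\sqrt d\,r_j^3$ of $\ts$. By \eqref{eq:lip}, this point is accepted on $E_j$. The least-norm rule then forces $o_{j+1}\in\Theta$. Since $o_{j+1}$ is accepted, \eqref{eq:sep} gives
\[
|o_{j+1}-\ts|\le2r_j^2/a_0\le r_{j+1}/2\qquad\text{on }E_j,\text{ for large }j.
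\]

\medskip\noindent\emph{Step 3: conclusion.} Given $T$, consider a modified run in which, for $k\le j\le\ell$, the center $o_j$ is replaced by $\ts$ whenever $|o_j-\ts|>r_j/2$. By Step~2, the two runs differ with probability at most $\sum_{j\ge k-1}\exp(-2^{j/3})$, which decays faster than any power of $T$. Both outputs are bounded by $L_\ell+|\ts|+1=T^{o(1)}$. So their difference is $o(T^{-1/2})$ in $L^2$.

In the modified run, each $\Theta_j$ is determined before epoch $j$, and
\[
\Ball(\ts,r_j/2)\subset\Theta_j\subset\Ball(\ts,2r_j)\subset\Theta\qquad\text{for }k\le j\le\ell.
\]
Moreover, $L_j^4r_j=\exp(4\sqrt j-j^{2/3})\to0$. Conditions (ii) and (iii) of Proposition~\ref{prop:core} therefore hold for all large $T$, with $B=\max\{2/r_\ell,L_\ell,\Lambda,1/s_k\}=T^{o(1)}$. Lemma~\ref{lem:clt} gives \eqref{eq:limit} for the modified run, and hence for the original one. The formula for $S=Z$ is part of Lemma~\ref{lem:info}. \qed

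\end{document}
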